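\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Optimal data discrepancies for infimal convolution\\[1mm] models of mixed noise}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

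\begin{abstract}
We study linear imaging problems in which the data are corrupted by any number of independent noise components, mixed by an arbitrary linear operator. An infimal convolution model assigns a convex discrepancy to each component and estimates the image and all the components by one convex program. We ask how much accuracy this loses against the best estimator built on the exact likelihood. For symmetric log-concave components we prove that the loss in mean squared error is at most a universal constant factor, provided the second derivative of each discrepancy is the squared hazard rate of its noise. This holds in every dimension, for all operators and for every linear functional of the image and the noise, although the discrepancies depend on none of these. It also determines the optimal risk up to universal constants, as the average risk of a Gaussian model with explicit random variances. The usual discrepancies, derived by joint Maximum A-Posteriori estimation, can instead lose a power of the number of pixels.
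\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f\in\R^n$ be a measured image, and suppose that
\begin{equation}\label{model}
f=Au+Bv .
\end{equation}
Here $u\in\R^p$ is unknown, $A\in\R^{n\times p}$ is injective, $B\in\R^{n\times M}$ is arbitrary, and $v_1,\dots,v_M$ are independent real random variables with known densities $g_1,\dots,g_M$. We allow $p=0$. The task is to recover $u$ and to split the residual into its components $v_j$.

A variational method measures the residual $f-Au$ by a convex data discrepancy, or fidelity, $\Phi$. For a single source of noise one normally takes the negative log-likelihood. This gives an $L^2$ term for Gaussian noise, an $L^1$ term for Laplace noise and an $L^\infty$ constraint for uniform noise. With several sources the likelihood becomes a convolution, which for general $B$ is an integral over an affine space of high dimension. Calatroni, De Los Reyes and Sch\"onlieb \cite{CDS} proposed to use the infimal convolution (IC) of single-noise fidelities in its place. In the setting \eqref{model} this is
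\begin{equation}\label{IC}
\Phi(e)=\inf\Big\{\sum_{j=1}^M\Phi_j(v'_j):\ Bv'=e\Big\}.
\end{equation}
They consider two components per pixel together with total variation (TV) regularisation, and obtain the $\Phi_j$ as negative log-likelihoods by joint Maximum A-Posteriori (MAP) estimation; see also \cite{Lanza}. Their open problems include a model for more noise distributions and a way of assessing whether the splitting of the noise is optimal. Later work has treated exact solutions and parameter selection \cite{CP}, deterministic convergence rates \cite{BBKS} and plug-and-play algorithms \cite{Qin}.

These results do not say what it costs to replace the convolution by the infimal convolution. The appeal of \eqref{IC} is that each noise distribution is modelled separately. Can one attach a convex function to each distribution, once and for all, so that \eqref{IC} is nearly as accurate as the best possible estimator, whatever that noise is mixed with?

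In this paper we show that one can, for all symmetric log-concave distributions. The function is not $-\log g_j$. It is the even solution of
\begin{equation}\label{hazard}
\Phi_j''(x)=\Big(\frac{g_j(x)}{\Prob(v_j>|x|)}\Big)^2 .
\end{equation}
With this choice, the mean squared error of the IC estimate of any linear functional of $(u,v)$ is within a universal factor of the minimax risk (Theorem~\ref{thm:main}). There are no logarithmic factors, no asymptotics and no further conditions on $A$ and $B$. The Fisher information of the noise may be infinite.

\subsection{The reference models}

\paragraph{Pixelwise mixtures} For $B=(I\ \cdots\ I)$, each pixel carries a sum of independent errors. The Laplace--Gaussian model of \cite{CDS} has this form. One may add uniform noise, which is the error of subtractively dithered quantisation. Already for a constant image, the optimal risk has order $n^{-2}$, $(n\log n)^{-1}$ or $n^{-1}$ according as each pixel carries one, two or three uniform errors; compare \cite{IK}. A single fidelity has to produce all three rates.

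\paragraph{Structured noise} Other columns of $B$ describe errors shared by many pixels, such as row offsets or noise that enters before a blur. The likelihood then no longer factorises over the pixels.

\paragraph{Random images} If the image has independent random coefficients in some dictionary, these can be included in $v$, and the corresponding $\Phi_j$ act as a regulariser. This covers Gaussian priors, wavelet Besov priors and the one-dimensional TV prior. For $p=0$ the best estimator is the posterior mean.

\paragraph{Organisation of the paper} Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:stat} proves the lower bound, which explains \eqref{hazard}, shows that joint MAP estimation is not optimal, and discusses related results. The upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:single} specialises to classical noise distributions, and Section~\ref{sec:concl} lists what remains open.

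\section{The variational model}\label{sec:model}

From now on each $g_j$ is even and log-concave. We take it positive and continuous on $I_j=(-b_j,b_j)$, where $0<b_j\le\infty$, and zero elsewhere. Let $F_j$ be its distribution function. The IC estimator is
\begin{equation}\label{estimator}
(\hat u,\hat v)=\argmin\Big\{\sum_{j=1}^M\Phi_j(v'_j):\ Au'+Bv'=f\Big\}.\tag{IC}
\end{equation}

\subsection{The hazard fidelity}

Define the Mills ratio
\[
r_j(x)=\frac{1-F_j(|x|)}{g_j(x)}\quad(x\in I_j),\qquad r_j(x)=0\quad(x\notin I_j).
\]
The functions $F_j$ and $1-F_j$ are log-concave \cite{DJ}. Hence $r_j$, like $g_j$, is nonincreasing in $|x|$.

\begin{definition}
Let $\kappa\ge1$. A fidelity $\Phi_j$ is \emph{$\kappa$-admissible} if it is even, of class $C^2$ on $I_j$, equal to $+\infty$ outside $I_j$, and
\[
\kappa^{-1}\le r_j(x)^2\,\Phi_j''(x)\le1\qquad\text{for all }x\in I_j .
\]
\end{definition}

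The case $\kappa=1$ is \eqref{hazard}. For Laplace noise of scale $\beta$ it gives $x^2/(2\beta^2)$. For uniform noise on $(-1,1)$ it gives $-\log(1-|x|)-|x|$. Allowing $\kappa>1$ shows that the shapes and the weights of the fidelities need only be correct up to a constant.

To describe the solutions, let
\[
\K=\{h\in\R^M: Bh\in\operatorname{ran}A\},
\]
and for $h\in\K$ define $Nh\in\R^p$ by $ANh+Bh=0$. The pairs that explain the data $f=Au+Bv$ are exactly $(u+Nh,v+h)$ with $h\in\K$. We assume $\K\ne\{0\}$, since otherwise there is nothing to estimate.

\begin{proposition}\label{prop:well}
Let the $\Phi_j$ be $\kappa$-admissible. Then $\mu_j=(\Phi_j')^{-1}:\R\to I_j$ is an odd increasing $C^1$ bijection, and
\begin{equation}\label{mu}
r_j(\mu_j(y))^2\le\mu_j'(y)\le\kappa\, r_j(\mu_j(y))^2 .
\end{equation}
Almost surely \eqref{estimator} has a unique solution $(u+Nh,v+h)$. It is characterised by the existence of $y$ with
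\begin{equation}\label{KKT}
y\in\K^\perp,\qquad h\in\K,\qquad h_j=\mu_j(y_j)-v_j\quad(1\le j\le M).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app}. In particular, $h$ does not depend on $u$ and is an odd function of $v$.

\subsection{The optimal risk}

Let $\ell$ be a linear functional on $\R^p\times\R^M$, for instance a pixel value or one noise component. Its minimax risk is
\[
\Risk(\ell)=\inf_{\hat\ell}\ \sup_{u\in\R^p}\E\,|\hat\ell(f)-\ell(u,v)|^2,
\]
where the infimum is over all measurable functions of the data. Choose $a\in\R^M$ such that $\ell(Nh,h)=\langle a,h\rangle$ on $\K$. For $V\in(0,\infty)^M$, which we also regard as a diagonal matrix, put
\begin{equation}\label{chi}
\chi(V)=\min\Big\{\sum_jV_jq_j^2:\ q\in a+\K^\perp\Big\}.
\end{equation}
The minimiser $q=q(V)$ is characterised by $Vq\in\K$. If the columns of $X$ are a basis of $\K$, then
\begin{equation}\label{green}
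Vq=Ga,\qquad \chi(V)=\langle a,Ga\rangle,\qquad G=X(X^TV^{-1}X)^{-1}X^T .
\end{equation}
Thus $\chi(V)$ is the Gauss--Markov risk, which is the optimal risk when the $v_j$ are Gaussian with variances $V_j$. The function $\chi$ is continuous, nondecreasing in each variable and homogeneous of degree one. We set
\[
\G(\ell)=\E\,\chi\big(r_1(v_1)^2,\dots,r_M(v_M)^2\big).
\]

\begin{theorem}\label{thm:main}
Let $v_1,\dots,v_M$ be independent with even log-concave densities, and let the $\Phi_j$ be $\kappa$-admissible. For every injective $A$, every $B$, every linear functional $\ell$ and every $u$, the error $\ell(\hat u,\hat v)-\ell(u,v)$ has mean zero, and
\begin{equation}\label{main}
\frac16\,\G(\ell)\ \le\ \Risk(\ell)\ \le\ \E\,|\ell(\hat u,\hat v)-\ell(u,v)|^2\ \le\ 2048\,\kappa\,\G(\ell).
\end{equation}
\end{theorem}

The middle inequality holds because the error $\langle a,h\rangle$ does not depend on $u$. The first is proved in Section~\ref{sec:lower} and the last in Section~\ref{sec:upper}. We have not tried to optimise the constants.

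\section{Statistical derivation and interpretation}\label{sec:stat}

\subsection{An information inequality}\label{sec:lower}

We first show that no estimator does much better than it could in a Gaussian model in which the $j$-th component has the random standard deviation $r_j(v_j)$. The curvature \eqref{hazard} is the weight that least squares would use in that model.

\begin{proposition}\label{prop:lower}
Let $\Risk_\sigma(\ell)$ be the least mean squared error for estimating $\ell(u,v)$ from $f$ when $u\sim\mathcal N(0,\sigma^2I)$ is independent of $v$. Then
\[
\Risk(\ell)\ge\liminf_{\sigma\to\infty}\Risk_\sigma(\ell)\ge\G(\ell)/6 .
\]
\end{proposition}

\begin{proof}
The first inequality is clear, and we may assume $\G(\ell)>0$. Let $z_1,\dots,z_M$ be independent with distribution function $t(z)=(1+e^{-z})^{-1}$. Their density is $e^{-H}$, with $|H'|\le1$ and $H''=2t(1-t)\le\frac12$. Realise $v_j$ as $\Theta_j(z_j)$, where $\Theta_j=F_j^{-1}\circ t$, and put
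\[
s_j=\Theta_j'=\frac{t(1-t)}{g_j\circ\Theta_j}=\max(t,1-t)\;r_j\circ\Theta_j .
\]
By log-concavity of $1-F_j$ and $F_j$, the function $s_j/t$ is nonincreasing and $s_j/(1-t)$ is nondecreasing. Therefore $\log s_j$ is Lipschitz, with derivative $\gamma_j\in[-1,1]$.

Take $V_j=s_j(z_j)^2$ in \eqref{green}, and define $\xi=Ga\in\K$ and $\eta=V^{-1/2}\xi$. These are bounded functions of $z$, and $|\eta|^2=\langle a,\xi\rangle=\chi(V)$. Differentiating in $z_j$ gives $\partial_jG=2\gamma_js_j^{-2}Ge_je_j^TG$. Hence
\[
\partial_j\eta=\gamma_j\eta_j\,(2P-I)e_j,\qquad P=V^{-1/2}GV^{-1/2}.
\]
Since $P$ is an orthogonal projection, $2P-I$ is an isometry, and so
\begin{equation}\label{HS}
\sum_{i,j}(\partial_j\eta_i)^2\le|\eta|^2 .
\end{equation}
In particular $\eta$ is Lipschitz. Let $\delta=\sum_j(H'(z_j)\eta_j-\partial_j\eta_j)$. Two integrations by parts, justified by mollifying $\eta$, give
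\[
\E\,\delta^2=\E\Big[\sum_jH''(z_j)\eta_j^2+\sum_{i,j}\partial_i\eta_j\,\partial_j\eta_i\Big]\le\frac32\,\E\chi(V).
\]

Consider the vector field $(N\xi(z),\eta(z))$ in the variables $(u,z)$. It moves $v$ with velocity $\xi$. It therefore leaves $f$ unchanged, and the derivative of $\ell(u,v)$ along it is $\chi(V)$. For $\hat\ell\in C_c^\infty(\R^n)$, integration by parts yields
\[
\E\Big[\big(\ell(u,v)-\hat\ell(f)\big)\big(\delta+\sigma^{-2}\langle u,N\xi\rangle\big)\Big]=\E\chi(V).
\]
By density this holds whenever $\hat\ell(f)$ is square integrable. The Cauchy--Schwarz inequality now gives
\[
(\E\chi(V))^2\le\Risk_\sigma(\ell)\Big(\frac32\,\E\chi(V)+\sigma^{-2}\,\E|N\xi|^2\Big).
\]
Let $\sigma\to\infty$ and use $V_j\ge r_j(v_j)^2/4$.
\end{proof}

\begin{remark}\label{rem:vector}
The prior in Proposition~\ref{prop:lower} does not depend on $\ell$, so the bounds can be added over several functionals. Together with Theorem~\ref{thm:main} this gives, for every linear map $\Lambda$ into a Euclidean space,
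\[
\E\,|\Lambda(\hat u,\hat v)-\Lambda(u,v)|^2\le12288\,\kappa\ \inf_{\hat\Lambda}\sup_u\E\,|\hat\Lambda(f)-\Lambda(u,v)|^2 .
\]
This covers the error of the whole image, the error of any one noise layer, and every other quadratic quality measure.
\end{remark}

\subsection{Joint MAP estimation}

The choice $\Phi_j=-\log g_j$ satisfies no bound like \eqref{main}. We show this for the TV-IC model of \cite{CDS} in one dimension, with data drawn from the distribution that the model assumes. The example is in the spirit of the results of Lassas and Siltanen \cite{LS} on the TV prior.

Let $f_i=u_i+e_i$ for $1\le i\le n$. The value $u_1$ is unknown, the increments $u_{i+1}-u_i$ are Laplace variables of scale $\beta$, and $e_i$ is the sum of a standard Laplace and a standard Gaussian variable. All these variables are independent, so this is an instance of \eqref{model}. The joint MAP estimate of the image minimises
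\begin{equation}\label{TVIC}
\beta^{-1}\sum_{i<n}|u'_{i+1}-u'_i|+\sum_{i\le n}\rho(f_i-u'_i),\qquad
\rho(e)=\min_{x}\Big\{|x|+\tfrac12(e-x)^2\Big\}.
\end{equation}

\begin{proposition}\label{prop:MAP}
Let $\beta=n^{-3/4}/10$ and $\ell=u_n-u_1$. There is $c>0$ such that, for large $n$, any measurable choice of minimiser of \eqref{TVIC} estimates $\ell$ with mean squared error at least $c\,n^{1/4}\,\Risk(\ell)$.
\end{proposition}

\begin{proof}
The derivative $\psi=\rho'$ is the projection onto $[-1,1]$. Choose $\bar u\in\R$ with $\sum_i\psi(f_i-\bar u)=0$, and put $S_l=\sum_{i\le l}\psi(f_i-\bar u)$. By convexity and summation by parts,
\[
\sum_i\rho(f_i-u'_i)\ge\sum_i\rho(f_i-\bar u)+\sum_{l<n}S_l\,(u'_{l+1}-u'_l).
\]
So every minimiser is constant if $\max_l|S_l|<1/\beta$.

Let $Y=n\max_i|u_i-u_1|+\max_l|\sum_{i\le l}\psi(e_i)|$ and $D_l=\sum_{i\le l}[\psi(e_i+u_1-\bar u)-\psi(e_i)]$. Then $|S_l-D_l|\le Y$. The terms of $D_n$ have a common sign and $S_n=0$, so $|D_l|\le|D_n|\le Y$. Thus $|S_l|\le2Y$. Doob's inequality gives $\E Y\le3\beta n^{3/2}+2\sqrt n$. By Markov's inequality, all minimisers are constant with probability at least $0.94-o(1)$.

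By the central limit theorem, $|\ell|\ge\beta\sqrt n$ with probability at least $0.45$ for large $n$. The mean squared error is therefore at least $\beta^2n/3$. On the other hand, the difference between the averages of $f$ over the last and the first $\lceil1/\beta\rceil$ pixels has mean squared error $O(\beta)$.
\end{proof}

Least squares is not optimal either. For a constant image in uniform noise its risk has order $n^{-1}$, against $n^{-2}$ for the midrange.

\subsection{Connection with existing approaches}

The best convex loss for regression is known in two asymptotic regimes. For fixed dimension and finite information, see \cite{FKXS}. For Gaussian designs with dimension proportional to the sample size, Bean, Bickel, El Karoui and Yu \cite{BBEY} and Advani and Ganguli \cite{AG} found that it differs from the negative log-likelihood and depends on the aspect ratio of the design. Lei, Bickel and El Karoui \cite{LBE} use Poincar\'e inequalities to study fixed designs, with losses of bounded curvature and regularity conditions on the design. Theorem~\ref{thm:main} gives up the sharp constant. In exchange it holds for all operators and sizes, with a fixed fidelity, and compares with all estimators.

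For regression with uniform noise, Powell and Whitehouse \cite{PW} and Yi and Neykov \cite{YN} prove finite-sample bounds for random designs. As recalled in \cite{YN}, the best equivariant estimator is then the centroid of a polytope. The analytic centre was proposed as an estimator under bounded errors in \cite{BYT}, and Corollary~\ref{cor:cube} below compares the two. Foucart and Paouris \cite{FP} show that linear estimators are nearly optimal under log-concave noise for a different criterion, in which the worst case is taken inside the expectation. We know of no earlier determination of $\Risk(\ell)$ up to universal constants for all operators, even for uniform noise.

Proposition~\ref{prop:lower} is a van Trees inequality \cite{GL} for a particular vector field. The estimate \eqref{HS} is a form of the strong self-concordance of the logarithmic barrier \cite{LLV}. Lemma~\ref{lem:switch} below extends the classical observation that the law of a scalar monotone M-estimator is determined by the signs of its estimating function at fixed points \cite{Huber}. Sign symmetry has long been used to study random half-spaces \cite{Wendel}. The folding construction of Section~\ref{sec:fold}, and its use together with Lemma~\ref{lem:switch}, appear to be new.

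\section{Optimality of the IC model}\label{sec:upper}

A Poincar\'e inequality bounds the variance of $\langle a,h\rangle$ in terms of the scales $r_j(v_j)$. The sensitivity of \eqref{estimator} involves instead the scales $r_j(\hat v_j)$, which can be much smaller or much larger. We avoid comparing the two. We replace each constant $-v_j$ in \eqref{KKT} by a random \emph{function} of $y_j$, in a way that leaves the law of $h$ unchanged, and then choose the functions to suit the estimate.

\subsection{A replacement principle}

Fix $\varepsilon>0$. A \emph{profile} is a bounded function $W:\R\to\R$ whose difference quotients lie in $[-1,3]$. Given profiles $W_1,\dots,W_M$ and $d\in\R^M$, consider the system
\begin{equation}\label{system}
y-d\in\K^\perp,\qquad h-d\in\K,\qquad
h_j=T_j(y_j):=\mu_j(y_j)+W_j(\mu_j(y_j))+\varepsilon y_j .
\end{equation}
For $W_j\equiv-v_j$, $d=0$ and $\varepsilon=0$ this would be \eqref{KKT}. The parameters $\varepsilon$ and $d$ serve to exclude degeneracies and will be sent to zero. Each $T_j$ is Lipschitz, with difference quotients at least $\varepsilon$. The next lemma is proved in Appendix~\ref{app}.

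\begin{lemma}\label{lem:system}
The system \eqref{system} has a unique solution $(y,h)$. It is a Lipschitz function of $d$ and of the profiles, the latter in the supremum norm. If $d=0$ and $W_j\equiv-v_j$ with $v_j\in I_j$, then $h$ converges as $\varepsilon\to0$ to the solution of \eqref{KKT}.
\end{lemma}

Now fix $d$, an index $j$ and the profiles $W_i$ for $i\ne j$. For $w\in\R$ let $(y(w),h(w))$ be the solution for the constant profile $W_j\equiv w$, and put
\[
x(w)=\mu_j(y_j(w)).
\]

\begin{lemma}\label{lem:switch}
The function $x$ is nonincreasing and $1$-Lipschitz. For any profile $W_j$ there is $w^*\in\R$ such that the solution of \eqref{system} is $(y(w^*),h(w^*))$ and, with $\sign0=0$,
\begin{equation}\label{switch}
\sign\big(W_j(x(w))-w\big)=\sign(w^*-w)\qquad\text{for all }w\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the difference between the solutions for two choices of the $j$-th profile. We have $\langle\Delta y,\Delta h\rangle=0$, and $\Delta y_i\,\Delta h_i\ge0$ for $i\ne j$. Hence
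\begin{equation}\label{anti}
\Delta y_j\,\Delta h_j\le0 .
\end{equation}
For two constant profiles, $\Delta w=\Delta h_j+(-\Delta x)+(-\varepsilon\Delta y_j)$. If $\Delta w>0$, then all three terms are nonnegative by \eqref{anti}. This proves the first claim.

Let $(y,h)$ be the solution for $W_j$, and put $w^*=W_j(\mu_j(y_j))$. Then $(y,h)$ also solves the system for the constant profile $w^*$. Given $w$, let $\Delta$ refer to $(y,h)-(y(w),h(w))$. Then
\begin{align*}
w^*-w&=\Delta h_j-\big[\mu_j(y_j)-\mu_j(y_j(w))+\varepsilon\Delta y_j\big],\\
W_j(x(w))-w&=\Delta h_j-\big[T_j(y_j)-T_j(y_j(w))\big].
\end{align*}
Each right-hand side has the form $\Delta h_j-c\,\Delta y_j$ with $c>0$. By \eqref{anti}, its sign does not depend on $c$.
\end{proof}

\begin{proposition}\label{prop:replace}
Let $W_1,\dots,W_M$ be independent random profiles. Suppose that, for each $j$ and each fixed $x$, the variable $W_j(x)$ has density $g_j$. Then the solution of \eqref{system} has the same law as for the constant profiles $W_j\equiv-v_j$.
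\end{proposition}

\begin{proof}
Condition on all profiles but the $j$-th. The point $x(w)$ is then deterministic, and \eqref{switch} gives
\begin{equation}\label{law}
\Prob(w^*\le w)=\Prob\big(W_j(x(w))\le w\big).
\end{equation}
The right-hand side is $F_j(w)$. So $w^*$ has the law of $-v_j$, and replacing $W_j$ by an independent constant with this law does not change the law of the solution. Do this for each $j$ in turn.
\end{proof}

\subsection{Folding the noise}\label{sec:fold}

We construct random profiles with uniform marginals that agree with their reflections $x\mapsto-W(-x)$ outside an explicit region. Let $S$ be the odd function of period $8/3$ given by
\[
S(\varphi)=-\varphi\quad(|\varphi|\le1),\qquad S(\varphi)=3\big(\varphi-\tfrac43\big)\quad\big(1\le\varphi\le\tfrac53\big).
\]
Phases $\varphi$ are taken modulo $8/3$ and represented in $[-\frac43,\frac43)$. If $\varphi$ is uniformly distributed, then $S(\varphi+x)$ is uniform on $[-1,1]$ for every $x$. The map $x\mapsto S(\varphi+x)+3x$ is strictly increasing, so there is a unique $\tau=\tau(\varphi)$ with
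\[
S(\varphi+\tau)+3\tau=2 .
\]
It lies in $[\frac13,1]$ and depends continuously on $\varphi$. Let $\Pi_\tau$ be the projection onto $[-\tau,\tau]$, and for $R>0$ define
\[
W_{R,\varphi}(x)=R\,S\big(\varphi+\Pi_{\tau}(x/R)\big).
\]
This is a piecewise affine profile with slopes in $\{-1,0,3\}$. It has finitely many break points, including $\pm R\tau$.

\begin{lemma}\label{lem:fold}
The profiles $W_{R,\varphi}$ have the following properties.
\begin{enumerate}
\item[i)] $\tau(-\varphi)=\tau(\varphi)$ and $W_{R,-\varphi}(x)=-W_{R,\varphi}(-x)$. If $|x|\ge R\tau$, then $W_{R,-\varphi}(x)=W_{R,\varphi}(x)$.
\item[ii)] The conditions $|x|<R\tau$, $|RS(\varphi+x/R)+3x|<2R$ and $|W_{R,\varphi}(x)+3x|<2R$ are equivalent.
\item[iii)] If $\varphi$ is uniformly distributed, then $W_{R,\varphi}(x)$ is uniform on $[-R,R]$ for every $x$.
\item[iv)] If $|x|<R(1-|\varphi|)$, then $W_{R,\varphi}'(x)=-1$.
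\end{enumerate}
\end{lemma}

\begin{proof}
By scaling take $R=1$, and write $W_\varphi=W_{1,\varphi}$.

i) Put $w=2-3\tau(\varphi)$. The phases at which $S$ equals $w$ are $-w$ and $\frac43+\frac w3$, and their sum is $2\tau$. Since $\tau+\varphi$ is one of them, $\tau-\varphi$ is the other. Thus $S(-\varphi+\tau)=w$. This gives $\tau(-\varphi)=\tau$, and $W_{-\varphi}=W_\varphi=w$ on $[\tau,\infty)$. The reflection identity follows because $S$ is odd, and it gives the equality on $(-\infty,-\tau]$.

ii) Both $S(\varphi+x)+3x$ and $W_\varphi(x)+3x$ are strictly increasing in $x$. By i) they equal $\pm2$ at $x=\pm\tau$.

iii) By i) we may assume $x\ge0$. Let $|w|<1$ and $x_w=(2-w)/3$. If $\tau>x$, then $W_\varphi(x)=S(\varphi+x)<2-3x$. If $\tau\le x$, then both $W_\varphi(x)=2-3\tau$ and $S(\varphi+x)$ are at least $2-3x$. It follows that
\[
\{W_\varphi(x)\ge w\}=
\begin{cases}
\{S(\varphi+x)\ge w\}&\text{if }x<x_w,\\
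\{\tau\le x_w\}=\{S(\varphi+x_w)\ge w\}&\text{if }x\ge x_w .
\end{cases}
\]
In both cases the probability is $(1-w)/2$.

iv) Here $|\varphi+x|<1$, so $|S(\varphi+x)+3x|=|2x-\varphi|<2$. By ii), $W_\varphi(x)=-\varphi-x$ on this interval.
\end{proof}

By Khinchine's representation of symmetric unimodal laws \cite{DJ}, there are random variables $R_j>0$ such that
\begin{equation}\label{khinchine}
g_j(w)=\E\Big[\frac{\one_{\{R_j>|w|\}}}{2R_j}\Big].
\end{equation}
For $z\ge0$, Fubini's theorem and the monotonicity of $r_j$ give
\begin{equation}\label{second}
\E\Big[\frac{(R_j-z)_+^2}{2R_j}\Big]=2\int_z^\infty(1-F_j)=2\int_z^\infty r_jg_j\le2\,r_j(z)^2g_j(z).
\end{equation}
Take all the $R_j$ and uniform phases $\varphi_j$ to be independent, and from now on let
\[
W_j=W_{R_j,\varphi_j}.
\]
By Lemma~\ref{lem:fold}\,iii) and \eqref{khinchine}, these profiles satisfy the hypothesis of Proposition~\ref{prop:replace}.

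\subsection{The effect of one reflection}

Call $d$ \emph{generic} if, almost surely, no $\mu_j(y_j)$ is a break point of $W_j$, where $y$ solves \eqref{system}. Almost every $d$ is generic. Indeed, for fixed profiles the exceptional $y$ lie in finitely many hyperplanes. The corresponding $d$ lie in the image of these under the Lipschitz map $y\mapsto P_{\K}y+P_{\K^\perp}(T_j(y_j))_j$, where $P_\K$ and $P_{\K^\perp}$ are the orthogonal projections. This image is a null set, and Fubini's theorem applies.

For generic $d$ define
\begin{equation}\label{V}
L=\langle a,h\rangle,\qquad V_j=T_j'(y_j)=\big(1+W_j'(\mu_j(y_j))\big)\,\mu_j'(y_j)+\varepsilon,\qquad q=q(V).
\end{equation}
Let $L^{(j)}$ be the value of $L$ when $\varphi_j$ is replaced by $-\varphi_j$.

\begin{lemma}\label{lem:key}
For generic $d$ and every $j$,
\[
\tfrac14\,\E\,(L-L^{(j)})^2\le288\,\E\,[V_jq_j^2].
\]
\end{lemma}

\begin{proof}
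Condition on the profiles with index different from $j$. We use the notation of Lemma~\ref{lem:switch} and drop the index $j$ from $g,r,\mu,R,\varphi,W$. The functions $x(w)$ and $\lambda(w):=\langle a,h(w)\rangle$ are Lipschitz and do not depend on $(R,\varphi)$. Set
\[
J=\int r(x(w))^2\,\lambda'(w)^2\,g(w)\,dw,\qquad
\U_R=\{w:\ |w|<R,\ |w+3x(w)|<2R\}.
\]
It suffices to show that, almost surely,
\begin{equation}\label{two}
\tfrac14\,\E_{R,\varphi}(L-L^{(j)})^2\le72J\qquad\text{and}\qquad \E_{R,\varphi}[V_jq_j^2]\ge J/4 .
\end{equation}

\emph{First inequality.} Fix $R$, and let $w_+$ and $w_-$ be the values of $w^*$ for $W_{R,\varphi}$ and $W_{R,-\varphi}$. By \eqref{law} and Lemma~\ref{lem:fold}\,iii), each of them is uniform on $[-R,R]$.

Suppose $w$ lies strictly between $w_-$ and $w_+$. By \eqref{switch}, it then lies strictly between $W_{R,\varphi}(x(w))$ and $W_{R,-\varphi}(x(w))$. These two values differ, so $|x(w)|<R\tau$ by Lemma~\ref{lem:fold}\,i). Applying Lemma~\ref{lem:fold}\,ii) to both values shows that $w\in\U_R$. Consequently
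\[
L-L^{(j)}=\tilde\lambda(w_+)-\tilde\lambda(w_-),\qquad\text{where }\ \tilde\lambda(w)=\int_0^w\lambda'\,\one_{\U_R}.
\]
The identity $\int_0^R\tilde\lambda^2=2\int_0^R(R-w)\tilde\lambda\tilde\lambda'$ gives Hardy's inequality $\int_0^R\tilde\lambda^2\le4\int_0^R(R-w)^2\tilde\lambda'^2$, and likewise on $[-R,0]$. Thus
\begin{equation}\label{hardy}
\tfrac14\,\E_\varphi(L-L^{(j)})^2\le\frac1{2R}\int_{-R}^R\tilde\lambda^2\,dw
\le4\int_{\U_R}\frac{(R-|w|)^2}{2R}\,\lambda'(w)^2\,dw .
\end{equation}
Put $z=\max(|w|,|x(w)|)$. On $\U_R$ we have $3|x(w)|<2R+|w|$, and hence $0<R-|w|\le3(R-z)$. By \eqref{second} and the monotonicity of $r$ and $g$,
\[
\E_R\Big[\frac{(R-|w|)^2}{2R}\,\one_{\{w\in\U_R\}}\Big]\le18\,r(z)^2g(z)\le18\,r(x(w))^2g(w).
\]
Averaging \eqref{hardy} over $R$ proves the first inequality in \eqref{two}.

\emph{Second inequality.} Since $w^*$ has a density, the path $w\mapsto(y(w),h(w))$ is almost surely differentiable at $w^*$. Since $d$ is generic, at that point
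\[
h'\in\K,\qquad y'\in\K^\perp,\qquad h_i'=V_iy_i'\ \ (i\ne j),\qquad h_j'=(\mu'(y_j)+\varepsilon)\,y_j'+1 .
\]
Using $q-a\in\K^\perp$ and $Vq\in\K$, we obtain
\begin{equation}\label{response}
\lambda'(w^*)=\langle q,h'\rangle=\langle q,h'-Vy'\rangle=q_j\,\big(1-W'(x(w^*))\,x'(w^*)\big).
\end{equation}
Fix $R$ outside a null set. We treat the cases $w^*\notin\U_R$ and $w^*\in\U_R$ separately.

Almost surely $|w^*|<R$, and $W(x(w^*))=w^*$. So if $w^*\notin\U_R$, Lemma~\ref{lem:fold}\,ii) and genericity give $|x(w^*)|>R\tau$, where $W'=0$. Then $q_j=\lambda'(w^*)$, and $V_j\ge r(x(w^*))^2$ by \eqref{mu}. As $w^*$ is uniform on $[-R,R]$,
\begin{equation}\label{outside}
\E_\varphi\big[V_jq_j^2\,\one_{\{w^*\notin\U_R\}}\big]\ge\int_{(-R,R)\setminus\U_R}r(x(w))^2\lambda'(w)^2\,\frac{dw}{2R}.
\end{equation}

For the other case consider
\[
\phi(w)=\frac43+\frac{w-3x(w)}{3R}.
\]
By Lemma~\ref{lem:switch} this map is bi-Lipschitz, with derivative $\theta/(3R)$, where $\theta=1-3x'\in[1,4]$. Let $w\in\U_R$ and $\varphi=\phi(w)$. Then $\varphi+x(w)/R=\frac43+\frac w{3R}$, which is a point at which $S=w/R$ and $S'=3$. By Lemma~\ref{lem:fold}\,ii), $W(x(w))=w$ and $W'(x(w))=3$. By \eqref{switch}, $w^*=w$. In particular, distinct points of $\U_R$ give distinct phases modulo $8/3$. For almost all of these phases, $V_j\ge4r(x(w))^2$ by \eqref{mu}, and $q_j=\lambda'(w)/\theta$ by \eqref{response}. The phase has density $3/8$, so changing variables gives
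\begin{equation}\label{inside}
\E_\varphi\big[V_jq_j^2\,\one_{\{w^*\in\U_R\}}\big]
\ge\frac38\int_{\U_R}\frac{4\,r(x(w))^2\lambda'(w)^2}{\theta^2}\,\frac{\theta\,dw}{3R}
\ge\frac14\int_{\U_R}r(x(w))^2\lambda'(w)^2\,\frac{dw}{2R}.
\end{equation}
Add \eqref{outside} and \eqref{inside}, and average over $R$ using \eqref{khinchine}. This proves the second inequality in \eqref{two}.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Let $\mathcal F$ be the $\sigma$-algebra generated by all the $R_j$ and $|\varphi_j|$. Given $\mathcal F$, the signs of the $\varphi_j$ are independent and uniform. For generic $d$, the Efron--Stein inequality on the discrete cube \cite[Chapter~3]{BLM} and Lemma~\ref{lem:key} give
\begin{equation}\label{ES}
\E\operatorname{Var}(L\mid\mathcal F)\le\frac14\sum_j\E\,(L-L^{(j)})^2\le288\,\E\sum_jV_jq_j^2=288\,\E\chi(V).
\end{equation}

The variables $V_j$ depend on the whole solution, but they are bounded by independent variables. Put $Z_j=R_j(1-|\varphi_j|)_+$. If $|\mu_j(y_j)|<Z_j$, then $V_j=\varepsilon$ by Lemma~\ref{lem:fold}\,iv). Otherwise we use $W_j'\le3$, the upper bound in \eqref{mu} and the monotonicity of $r_j$. In both cases
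\begin{equation}\label{Vbound}
V_j\le\varepsilon+4\kappa\,r_j(Z_j)^2 .
\end{equation}
The variable $Z_j$ vanishes with probability $\frac14$, and otherwise has the law of $|v_j|$. Since $1-F_j(|v_j|)$ is uniform on $(0,\frac12)$, we can couple $Z_j$ with $v_j$, independently over $j$, so that
\[
1-F_j(Z_j)=\min\big\{\tfrac43\,(1-F_j(|v_j|)),\ \tfrac12\big\}.
\]
Then $Z_j\le|v_j|$, so $g_j(Z_j)\ge g_j(v_j)$ and $r_j(Z_j)\le\frac43r_j(v_j)$. As $\chi$ is monotone, \eqref{ES} and \eqref{Vbound} yield
\begin{equation}\label{almost}
\E\operatorname{Var}(L\mid\mathcal F)\le288\,\E\,\chi\Big(\big(\varepsilon+\tfrac{64}9\kappa\,r_j(v_j)^2\big)_{j\le M}\Big).
\end{equation}

Let $d\to0$ through generic values. By Lemma~\ref{lem:system} and Fatou's lemma, \eqref{almost} holds for $d=0$. In that case Lemma~\ref{lem:fold}\,i) shows that changing the signs of all phases replaces $(y,h)$ by $(-y,-h)$. Hence $\E[L\mid\mathcal F]=0$, and the left-hand side of \eqref{almost} is $\E L^2$. By Proposition~\ref{prop:replace}, this second moment is the same for the constant profiles $W_j\equiv-v_j$.

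Finally let $\varepsilon\to0$, using Lemma~\ref{lem:system} and Fatou's lemma on the left and bounded convergence on the right. For the solution of \eqref{KKT} we obtain
\[
\E\langle a,h\rangle^2\le288\cdot\tfrac{64}9\,\kappa\,\G(\ell)=2048\,\kappa\,\G(\ell).
\]
The mean of $\langle a,h\rangle$ is zero because $h$ is odd in $v$. Together with Proposition~\ref{prop:lower}, this proves Theorem~\ref{thm:main}.\qed

\section{Recovery of single noise models}\label{sec:single}

\subsection{The Gaussian and Laplace case}

For Laplace noise, \eqref{hazard} is already quadratic. For Gaussian noise it grows like $x^4$, but the familiar $L^2$ term may be used in its place, whatever the other components are.

\begin{proposition}\label{prop:quad}
Theorem~\ref{thm:main} remains true if $\Phi_j$ is replaced by $x\mapsto x^2/(2r_j(0)^2)$ for any set of indices that satisfy $r_j(0)^2\,\E[r_j(v_j)^{-2}]\le\kappa$. Gaussian components satisfy this condition with $\kappa=6$.
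\end{proposition}

\begin{proof}
For these indices $\mu_j(y)=r_j(0)^2y$. The system \eqref{KKT} and the lower bound in \eqref{mu} still hold, and $\mu_j$ is odd, increasing and Lipschitz. The only step that changes is \eqref{Vbound}, which becomes
\[
V_j\le\varepsilon+4r_j(0)^2\le\varepsilon+4\kappa\big/\E[r_j(v_j)^{-2}].
\]
By \eqref{green}, $\chi$ is a convex function of $(1/V_j)_j$. By Jensen's inequality, replacing the argument $1/\E[r_j(v_j)^{-2}]$ by $r_j(v_j)^2$ can only increase $\E\chi$, and the bound follows as before. For a standard Gaussian, $r(0)^2=\pi/2$ and $1/r(x)\le1+|x|$, which gives the last claim.
\end{proof}

If all components are Gaussian or Laplace, we recover the near-optimality of weighted least squares, which also follows from the classical information inequality. That argument gives nothing once a component has infinite Fisher information.

\subsection{The uniform case}

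\begin{corollary}\label{cor:cube}
Let $v$ be uniform in $(-1,1)^M$, let $\K$ be any subspace of $\R^M$, and let $Q=(v+\K)\cap(-1,1)^M$. Let $\bar v$ be the centroid of $Q$, and let $\hat v$ be its analytic centre, that is, the maximiser of $\prod_j(1-x_j^2)$ over $Q$. Then for every $a\in\R^M$, with $\G=\E\,\chi\big(((1-|v_j|)^2)_j\big)$,
\[
\tfrac16\,\G\le\E\langle a,\bar v-v\rangle^2\le\E\langle a,\hat v-v\rangle^2\le4096\,\G .
\]
\end{corollary}

\begin{proof}
Take $p=0$ and $\ker B=\K$. Given $Bv$, the vector $v$ is uniform on $Q$, so $\bar v$ is the posterior mean. Here $r(x)=1-|x|$, and $-\frac12\log(1-x^2)$ is $2$-admissible. Apply Theorem~\ref{thm:main}.
\end{proof}

Taking $B=I$ instead shows that the analytic centre is minimax up to a universal constant in linear regression with uniform errors, for every design and every contrast. With Proposition~\ref{prop:quad}, the same holds for uniform plus Gaussian errors in any proportion, if one uses the infimal convolution of the logarithmic barrier with the $L^2$ term.

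\section{Conclusions and outlook}\label{sec:concl}

For symmetric log-concave noise, replacing the convolution of densities by an infimal convolution of fidelities costs at most a universal constant factor, provided the fidelities are taken from the hazard rates. Within this class, Theorem~\ref{thm:main} answers two of the questions in \cite{CDS}. It gives a model for any number of noise distributions, and it identifies $\G$ as the scale against which a splitting of the noise should be measured. The quantity $\G$ can be estimated by solving weighted least squares problems with independently sampled weights.

The following problems are not settled here.
\begin{itemize}
\item The best constant in Theorem~\ref{thm:main}. Ours is far too large to be a practical guide.
\item Asymmetric noise. The reflection argument uses symmetry in an essential way.
\item Poisson noise, and salt \& pepper noise itself rather than its Laplace approximation. Neither is of the form treated above.
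\item Priors that are not linear images of product measures, such as the two-dimensional TV prior.
\end{itemize}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
We have $\Phi_j''\ge1/(\kappa r_j(0)^2)$ on $I_j$. If $b_j<\infty$, the monotonicity of $g_j$ gives $r_j(x)\le b_j-|x|$, so also $\Phi_j''(x)\ge\kappa^{-1}(b_j-|x|)^{-2}$. In either case $\Phi_j$ and $|\Phi_j'|$ tend to infinity at the ends of $I_j$. Thus $\Phi_j'$ is an odd increasing bijection onto $\R$, and \eqref{mu} follows from $\mu_j'=1/\Phi_j''(\mu_j)$.

The function $h\mapsto\sum_j\Phi_j(v_j+h_j)$ is lower semicontinuous, strongly convex, and almost surely finite at $h=0$. It has a unique minimiser on $\K$, at which it is differentiable. The condition that its gradient $y$ is orthogonal to $\K$ is \eqref{KKT}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
The system \eqref{system} is the optimality condition for minimising the strongly convex function $\sum_j\int_0^{y_j}T_j-\langle d,y\rangle$ over $d+\K^\perp$. It therefore has exactly one solution.

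For two sets of data, write $\Delta h=D\,\Delta y+e$. Here $D$ is diagonal with entries in $[\varepsilon,C]$, the constant $C$ does not depend on the profiles, and $|e_j|\le\sup|\Delta W_j|$. The relation $\langle\Delta y-\Delta d,\Delta h-\Delta d\rangle=0$ gives
\[
\varepsilon|\Delta y|^2\le|\Delta y|\big(|e|+(1+C)|\Delta d|\big)+|\Delta d|\,|e| ,
\]
which proves the Lipschitz dependence.

For the last claim let $(y^\varepsilon,h^\varepsilon)$ solve \eqref{system} and $(y,h)$ solve \eqref{KKT}. Write $\mu(y)=(\mu_j(y_j))_j$. Since $y^\varepsilon-y$ is orthogonal to $h^\varepsilon-h$,
\[
0\le\langle y^\varepsilon-y,\ \mu(y^\varepsilon)-\mu(y)\rangle=\varepsilon\,\langle y-y^\varepsilon,\ y^\varepsilon\rangle .
\]
Hence $|y^\varepsilon|\le|y|$, and the middle term is at most $\varepsilon|y|^2$. The $\mu_j$ are increasing and Lipschitz, so $\mu(y^\varepsilon)\to\mu(y)$. Therefore $h^\varepsilon=\mu(y^\varepsilon)+\varepsilon y^\varepsilon-v\to h$.
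\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG} M.~Advani and S.~Ganguli. Statistical mechanics of high-dimensional inference. arXiv:1601.04650, 2016.

\bibitem{BYT} E.-W.~Bai, Y.~Ye and R.~Tempo. Bounded error parameter estimation: a sequential analytic center approach. \emph{IEEE Trans. Automat. Control} 44, 1999.

\bibitem{BBEY} D.~Bean, P.~J.~Bickel, N.~El Karoui and B.~Yu. Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BBKS} L.~Bungert, M.~Burger, Y.~Korolev and C.-B.~Sch\"onlieb. Variational regularisation for inverse problems with imperfect forward operators and general noise models. arXiv:2005.14131, 2020.

\bibitem{CDS} L.~Calatroni, J.~C.~De Los Reyes and C.-B.~Sch\"onlieb. Infimal convolution of data discrepancies for mixed noise removal. \emph{SIAM J. Imaging Sci.} 10, 2017. arXiv:1611.00690.

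\bibitem{CP} L.~Calatroni and K.~Papafitsoros. Analysis and optimisation of a variational model for mixed Gaussian and Salt \& Pepper noise removal. arXiv:1809.08991, 2018.

\bibitem{DJ} S.~Dharmadhikari and K.~Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.

\bibitem{FKXS} O.~Y.~Feng, Y.-C.~Kao, M.~Xu and R.~J.~Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.

\bibitem{FP} S.~Foucart and G.~Paouris. Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228, 2023.

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{Huber} P.~J.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem{IK} I.~A.~Ibragimov and R.~Z.~Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

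\bibitem{LLV} A.~Laddha, Y.~T.~Lee and S.~Vempala. Strong self-concordance and sampling. \emph{Proc. 52nd ACM Symposium on Theory of Computing}, 2020.

\bibitem{Lanza} A.~Lanza, S.~Morigi, F.~Sgallari and Y.-W.~Wen. Image restoration with Poisson--Gaussian mixed noise. \emph{Comput. Methods Biomech. Biomed. Eng. Imaging Vis.} 2, 2014.

\bibitem{LS} M.~Lassas and S.~Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? \emph{Inverse Problems} 20, 2004.

\bibitem{LBE} L.~Lei, P.~J.~Bickel and N.~El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. arXiv:1612.06358, 2016.

\bibitem{PW} A.~M.~Powell and J.~T.~Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. arXiv:1405.7094, 2014.

\bibitem{Qin} Z.~Qin, H.~Y.~Tan, A.~Biguri, J.~Liang and C.-B.~Sch\"onlieb. Mixed-noise plug-and-play with infimal convolution fidelities and multiple priors. arXiv:2609.33897, 2026.

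\bibitem{Wendel} J.~G.~Wendel. A problem in geometric probability. \emph{Math. Scand.} 11, 1962.

\bibitem{YN} Y.~Yi and M.~Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630, 2021.

\end{thebibliography}

\end{document}
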